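# SHARP UNIVERSAL STRONG APPROXIMATIONS AND LOG LOG LAWS UNDER RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

We determine how far into the tail the almost sure Gaussian theory of the studentized (Hall–Wellner) cumulative hazard and product-limit processes extends when the lifetime distribution is continuous and the censoring distribution is arbitrary. Stop the processes at the $(n-k_n)$th order statistic. If $b_n$ is nondecreasing and $k_n\ge\max(\sqrt n/b_n,\log n)$, a single Kiefer process approximates them with almost sure error $o(b_n)$. When $k_n$ has the order $\sqrt n/b_n$, counterexamples show that no smaller order is valid in all models. In particular, the error can be made to vanish in every model if and only if $\liminf k_n/\sqrt n>0$. For $k_n=o(n)$, the law of the iterated logarithm holds in every model if and only if $\liminf k_n\sqrt{(\log\log n)/n}>0$. The corresponding results of S. Csörgő (1996) need $k_n$ of larger order than $n^{2/3}$.

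*Key words and phrases.* Random censorship, Kiefer process, strong approximation, law of the iterated logarithm, Hall–Wellner band.

## 1. Main results.

A lifetime $X$ with a *continuous* distribution function $F$ is censored from the right by an independent variable $Y$ with an arbitrary distribution function $G$. We call such a pair $(F,G)$ a *model*, and call a statement *universal* if it holds in every model. The data are independent copies $(Z_j,\delta_j)$ of $(Z,\delta)=(X\wedge Y,I\{X\le Y\})$, and $Z_{1,n}\le\dots\le Z_{n,n}$ are the ordered values of $Z_1,\dots,Z_n$. Put
$$q(x)=P\{Z\ge x\},\qquad \tilde H(x)=P\{Z\le x,\delta=1\},\qquad \Lambda=-\log(1-F),$$
so that $q=(1-F)(1-G_-)$ and $d\tilde H=q\,d\Lambda$, where $G_-(x)=G(x-)$. Let $\tau\le\infty$ be the right endpoint of $\mathcal X=\{x:q(x)>0\}$. The functions
$$d(x)=\int_{-\infty}^x\frac{d\tilde H}{q^2},\qquad D(x)=\frac{d(x)}{1+d(x)}$$
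are continuous on $\mathcal X$, and $d(\tau)$, $D(\tau)$ denote their left limits at $\tau$.

With $R_n(x)=\#\{j\le n:Z_j\ge x\}$ and $N_n(x)=\#\{j\le n:Z_j\le x,\ \delta_j=1\}$, the Nelson–Aalen and Kaplan–Meier estimators are
$$\Lambda_n(x)=\int_{-\infty}^x\frac{dN_n}{R_n},\qquad \hat F_n(x)=1-\prod_{y\le x}\Big(1-\frac{\Delta N_n(y)}{R_n(y)}\Big),$$
where integrals include their upper endpoint. Let $\tilde d_n$ be either of the usual estimators of $d$,
$$d_n(x)=n\int_{-\infty}^x\frac{dN_n}{R_n^2},\qquad \hat d_n(x)=n\int_{-\infty}^x\frac{dN_n}{R_n(R_n-1)}.$$
Throughout, $\eta_n$ is any one of the six studentized processes
$$\frac{\sqrt n\,[\Lambda_n-\Lambda]}{1+\tilde d_n},\qquad \frac{\sqrt n\,[\hat F_n-F]}{[1-F][1+\tilde d_n]},\qquad \frac{\sqrt n\,[\hat F_n-F]}{[1-\hat F_n][1+\tilde d_n]}.\tag{1.1}$$

Given integers $1\le k_n<n$, write
$$\|f\|_n=\sup\{|f(x)|:x\le Z_{n-k_n,n}\}.$$
A Kiefer process $K(s,t)$, $0\le s\le1$, $t\ge0$, is a continuous centered Gaussian process with covariance $(s\wedge s'-ss')(t\wedge t')$. We set $K_n=K(\cdot,n)/\sqrt n$ and $L_n=\log\log(n\vee16)$. For a monotone function $A$, we write $A(y,x]=A(x)-A(y)$. Order symbols for random quantities are meant almost surely.

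On a fixed half-line $(-\infty,T]$, $T<\tau$, weak convergence goes back to Breslow and Crowley (1974). Strong approximations there are due to Burke, Csörgő and Horváth (1981, 1988) and Major and Rejtő (1988). The last process in (1.1) underlies the band of Hall and Wellner (1980), which Gill (1983) extended to the whole range of the data when $\int_{-\infty}^\tau dF/(1-G_-)<\infty$. Chen and Ying (1996) showed that this extension is not universal.

Following Stute (1994), S. Csörgő (1996) asked how small $k_n$ may be if no condition is placed on $G$. For regular sequences $k_n\ge\log n$ he proved
$$\|\eta_n-K_n(D)\|_n=O\Big(\frac{n\sqrt{L_n\log n}}{k_{2n}^{3/2}}+\frac{\sqrt n\log^2n}{k_{2n}}\Big).\tag{1.2}$$
From this he deduced a universal law of the iterated logarithm for $k_n$ of larger order than $n^{2/3}\sqrt{L_n\log n}$. In the other direction, he showed that weak convergence can fail for a $k_n$ of order $(\log n)/\log\log\log n$.

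The strong laws of Gu and Lai (1990) and Chen and Lo (1997) concern the unstudentized estimator under conditions on the censoring. Giné and Guillou (1999) obtained universal log log rates up to $Z_{n-k_n,n}$, again without studentization. Inserting refinements of that kind into the proof of (1.2) affects only its logarithmic factors.

Our first theorem replaces $n^{2/3}$ by $\sqrt n$ and removes every logarithm from the error.

**THEOREM 1.** *For every model, the observations and a Kiefer process $K$ can be defined on one probability space so that the following holds. If $b_n>0$ is nondecreasing and $k_n\ge\max(\sqrt n/b_n,\log n)$ for all large $n$, then*
$$\|\eta_n-K_n(D)\|_n=o(b_n)\quad\text{almost surely.}\tag{1.3}$$

The matching lower bound needs no regularity of the sequences, and it allows any Brownian bridges in place of $K_n$.

**THEOREM 2.** *Let $1\le k_n<n$ and $c_n>0$ satisfy one of the conditions*

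*(a) $c_n\ge1$ and $\liminf c_nk_n/\sqrt n=0$;*

*(b) $k_n=O(\sqrt n)$ and $\liminf c_n=0$.*

*Let $F$ be standard exponential. There are a continuous $G$ and integers $n_1<n_2<\cdots$ such that, for any Brownian bridges $B_n$ defined on the same space as the observations,*
$$\|\eta_n-B_n(D)\|_n/c_n\to\infty\quad\text{almost surely along }n=n_l.\tag{1.4}$$
*In case (a), (1.4) also holds with $B_n$ replaced by $0$. If (a) holds and $c_n=n^{o(1)}$, the model also satisfies*
$$\int_{-\infty}^{\tau}\frac{dF}{(1-G_-)^{\alpha}}<\infty\quad\text{for every }0\le\alpha<1.\tag{1.5}$$

Suppose that $k_n\ge\log n$ and $k_n\asymp\sqrt n/b_n$ with $b_n$ nondecreasing, as for $k_n=\lfloor n^\gamma\rfloor$, $0<\gamma\le1/2$. The two theorems then identify all universal almost sure rates:
$$O(c_n)\text{ is attainable in every model}\iff \liminf c_nk_n/\sqrt n>0.$$
For necessity, use (b) if $\liminf c_n=0$, and otherwise apply (a) to a multiple of $c_n$. Taking $b_n$ constant and $c_n=1$ shows, for arbitrary $k_n$, that an error $o(1)$ is universally attainable if and only if $\liminf k_n/\sqrt n>0$.

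Section 2 derives the consequences. Section 3 states the three propositions behind Theorem 1, Section 4 contains the proofs, and Section 5 adds some comments.

## 2. Applications.

**2.1. The threshold for the law of the iterated logarithm.** Let $\mathcal F$ be Finkelstein's set of absolutely continuous functions $f$ on $[0,1]$ with $f(0)=f(1)=0$ and $\int_0^1(f')^2\le1$.

**COROLLARY 1.** *Let $k_n/n\to0$. If*
$$\liminf_{n\to\infty}k_n\sqrt{\frac{\log\log n}{n}}>0,\tag{2.1}$$
*then in every model the sequence $\eta_n(\cdot\wedge Z_{n-k_n,n})/\sqrt{2L_n}$ is almost surely relatively compact in the supremum norm on $(-\infty,\tau]$, with limit set $\{f\circ D:f\in\mathcal F\}$. In particular,*
$$\limsup_{n\to\infty}\frac{\|\eta_n\|_n}{\sqrt{2\log\log n}}=\sup_{x<\tau}\sqrt{D(x)[1-D(x)]}\quad\text{almost surely.}\tag{2.2}$$
*If (2.1) fails, there is a model satisfying (1.5) in which the left side of (2.2) is almost surely infinite.*

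PROOF. Under (2.1), Theorem 1 applies with $b_n$ a multiple of $\sqrt{L_n}$. Almost surely, $K_n/\sqrt{2L_n}$ is relatively compact in $C[0,1]$ with limit set $\mathcal F$ [M. Csörgő and Révész (1981), Section 1.15]. This sequence is therefore equicontinuous. Since $D(Z_{n-k_n,n})\to D(\tau)$, stopping does not change the limit points. The converse is Theorem 2(a) with $c_n=\sqrt{L_n}$. □

**2.2. Bands that hold for all large sample sizes at once.** An almost sure error $o(1)$ controls the joint law of the processes over $n$. It therefore yields boundary crossing limits of the kind introduced for partial sums by Robbins and Siegmund (1970). Let $\psi$ be positive, continuous and nondecreasing on $[1,\infty)$, with $\liminf_{t\to\infty}\psi(t)/\sqrt{\log\log t}>0$. Then
$$M(u)=\sup_{t\ge1}\ \sup_{0\le s\le u}\frac{|K(s,t)|}{\sqrt t\,\psi(t)},\qquad0\le u\le1,$$
is almost surely finite.

**COROLLARY 2.** *Let $k_n/n\to0$. If $\liminf k_n/\sqrt n>0$, then in every model*
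$$\sup_{n\ge m}\frac{\|\eta_n\|_n}{\psi(n/m)}\to M(D(\tau))\quad\text{in distribution as }m\to\infty.$$
*Otherwise there is a model satisfying (1.5) in which the left side tends to infinity almost surely along a subsequence.*

PROOF. Put $M_m(u)=\sup_{n\ge m}\sup_{s\le u}|K_n(s)|/\psi(n/m)$. By scaling, $M_m(u)$ is distributed as $M(u)$ with $t$ restricted to multiples of $1/m$. Hence it converges in distribution to $M(u)$.

By Theorem 1 with constant $b_n$, the left side in the corollary is at most $M_m(D(\tau))+o(1)$. It is also at least $M_m(u)+o(1)$ for each $0\le u<D(\tau)$. Now let $u\uparrow D(\tau)$. The converse is Theorem 2(a) with $c_n=1$. □

Suppose that $k_n$ is as in the first assertion and $P\{M(1)\ge y\}\le\beta$. Then the bands
$$\hat F_n(x)\mp y\,\psi(n/m)\,n^{-1/2}[1+\tilde d_n(x)][1-\hat F_n(x)],\qquad x\le Z_{n-k_n,n},$$
cover $F$ simultaneously for all $n\ge m$ with probability at least $1-\beta-o(1)$. For other time-uniform bands, see Hultberg, Zachariah and Ribeiro (2026), where the censoring law is known, and Musta and Patilea (2026), where the time interval is fixed.

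**2.3. Comparison with weak convergence, and light censoring.** For $k_n=o(n)$, the same choices of $b_n$ and $c_n$ show that weak convergence of the stopped processes is universal exactly when $\liminf k_n/\sqrt n>0$. Thus *the log log law reaches strictly further into the tail than weak convergence does*. For $k_n\sim\sqrt{n/\log\log n}$, relation (2.2) holds in every model, although in some model $\|\eta_n\|_n$ is not even bounded in probability.

At the end of his Section 2, Csörgő (1996) asks how the necessary deletion decreases under the condition $\int_{-\infty}^\tau(1-G_-)^{-\alpha}dF<\infty$, as $\alpha$ moves from $0$ to Gill's value $1$. By (1.5), it does not decrease at all for $\alpha<1$. The thresholds remain $\sqrt n$ and $\sqrt{n/\log\log n}$.

## 3. Three propositions.

Let $\lambda_n=\sqrt n[\Lambda_n-\Lambda]$. For $x\in\mathcal X$, its linear part is
$$\lambda_n^*(x)=\sqrt n\int_{-\infty}^x\frac{dN_n-R_n\,d\Lambda}{nq}=\frac1{\sqrt n}\sum_{j=1}^n\varphi_x(Z_j,\delta_j),$$
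where
$$\varphi_x(z,\delta)=\frac{\delta I\{z\le x\}}{q(z)}-d(z\wedge x).\tag{3.1}$$
The process $\varphi_x(Z,\delta)$ is a centered martingale in $x$ with covariance $d(x\wedge y)$ [Csörgő (1996), Proposition 5]. We also use
$$d_n^\diamond(x)=\frac1n\int_{-\infty}^x\frac{dN_n}{q^2},\qquad J_n(x)=\max\Big(1,\frac1{\sqrt n\,q(x)}\Big).$$
An uncensored observation at $x$ makes $\lambda_n^*$ jump by $1/(\sqrt n\,q(x))$, which explains the weight $J_n$.

**PROPOSITION 1.** *For every model, the observations and a Kiefer process $K$ can be constructed so that*
$$\sup_{x\in\mathcal X}\frac{|\lambda_n^*(x)-[1+d(x)]K_n(D(x))|}{[1+d(x)]J_n(x)}\to0\quad\text{almost surely.}$$

Remark 3 of Csörgő (1996) points to a weighted bound for the variance estimator as a route to improving (1.2). We need such a bound to survive multiplication by the size of $K_n$, which is of order $\sqrt{L_n}$ infinitely often.

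**PROPOSITION 2.** *In the same construction, with $\kappa_n=1+\sup_{x\in\mathcal X}|K_n(D(x))|$,*
$$\kappa_n\sup_{x\in\mathcal X}\frac{|d_n^\diamond(x)-d(x)|}{[1+d(x)]J_n(x)}\to0\quad\text{almost surely.}$$

Where $J_n$ is large, the estimated variance can be far below $d$. The last proposition limits the hazard that can accumulate while this happens. For each integer $i\ge1$ such that $1+d$ takes the value $2^i$ on $\mathcal X$, let $y_i$ be the smallest point where it does.

**PROPOSITION 3.** *Let $b_n>0$ be nondecreasing and let $\varepsilon>0$. Almost surely there is an $i_0$ such that, for all $i\ge i_0$ for which $y_i$ is defined, all $n$ and all $x>y_i$, the inequalities*
$$q(x)\ge\frac1{7\sqrt n\,b_n},\qquad\sqrt n\,\Lambda(y_i,x]\ge\varepsilon2^ib_n\tag{3.2}$$
*together imply $N_n(y_i,x]>\varepsilon2^i/28$.*

## 4. Proofs.

The letter $C$ denotes constants that may change from line to line. We quote four facts from Csörgő (1996).

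First, if $k_n\ge\log n$ for all large $n$, his (4.3) gives, almost surely for all large $n$,
$$q(x)\ge k_n/(7n)\quad\text{for all }x\le Z_{n-k_n,n}.\tag{4.1}$$
Second, this and his Lemma 1, which rests on Csáki (1977), give
$$\sup_{x\le Z_{n-\lceil\log n\rceil,n}}\frac{|R_n(x)-nq(x)|}{\sqrt{nq(x)}}=O\big(\sqrt{L_n}\big).\tag{4.2}$$
Finally, let $k_n$ be one of $\lceil\log n\rceil$, $\lceil n^{1/4}\rceil$ and $\lceil n^{3/4}\rceil$. His (1.1) and Proposition 5 give
$$\|\Lambda_n-\Lambda\|_n=O\big(\sqrt{(\log n)/k_n}\big),\tag{4.3}$$
$$\|\lambda_n-\lambda_n^*\|_n=O\big(\sqrt n\,(\log n)/k_n\big).\tag{4.4}$$

For a set function $\sigma$ on $[0,1]\times[0,\infty)$, let $|\sigma|_u$ be the supremum of $|\sigma(I\times[0,t])|$ over intervals $I\subset[0,1]$ and $t\le u$. White noise is always evaluated on rectangles through its continuous Wiener sheet.

**LEMMA 1.** *A Poisson random measure $\pi$ with Lebesgue intensity and a standard Gaussian white noise $w$, both on $[0,1]\times[0,\infty)$, can be coupled as follows. The restriction of $\pi$ to $[0,1]^2$ is independent of $w$. With $\bar\pi=\pi-\mathrm{Leb}$, for all $u>0$,*
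$$E|\bar\pi-w|_u^3\le Cu,\qquad E|\bar\pi|_u^2\le Cu,\qquad E|\bar\pi|_u^{3/2}\le Cu.$$

PROOF. We use two results of Komlós, Major and Tusnády (1975). For a detailed proof of the first, see Castelle and Laurent-Bonvalot (1998); for the continuous-time form of the second, see Ethier and Kurtz (1986), Section 7.5.

There are independent uniform variables $U_j$ and a Kiefer process $K^\circ$ such that, for $n\ge2$ and $y>0$,
$$P\Big\{\max_{l\le n}\sup_s\Big|\sum_{j\le l}(I\{U_j\le s\}-s)-K^\circ(s,l)\Big|>(C\log n+y)\log n\Big\}\le Ce^{-y/C}.$$
There are also a unit-rate Poisson process $\nu$ and a Wiener process $W^\circ$ such that, for $u\ge1$ and $y>0$,
$$P\Big\{\sup_{t\le u}|\nu(t)-t-W^\circ(t)|>C\log u+y\Big\}\le Ce^{-y/C}.$$
Take the two constructions independent. Let $\pi'$ mark the $j$th jump time of $\nu$ with $U_j$, and put $w'([0,s]\times[0,t])=K^\circ(s,t)+sW^\circ(t)$. These are a Poisson measure and a white noise.

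For $u\ge1$ we have $|\bar\pi'-w'|_u\le2(A_1+A_2+A_3)$. Here $A_1$ is the first error above with $n=\nu(u)$, $A_2$ is the second error, and
$$A_3=\sup_{t\le u}\sup_s|K^\circ(s,\nu(t))-K^\circ(s,t)|.$$
The tail bounds give $EA_1^3\le CE\log^6(2+\nu(u))\le Cu$ and $EA_2^3\le Cu$.

Put $h=\sqrt u+\sup_{t\le u}|\nu(t)-t|$, so that $Eh^3\le Cu^{3/2}$ by Doob's inequality. For each $t\le u$, both $t$ and $\nu(t)$ lie in one interval $[ah,(a+2)h]$ with $a$ an integer and $0\le a\le\sqrt u$. Stationarity of increments and scaling give $E(A_3^6\mid\nu)\le C\sqrt u\,h^3$. Hence $EA_3^6\le Cu^2$, and so $E|\bar\pi'-w'|_u^3\le Cu$ for $u\ge1$.

Now take $\pi$ and $w$ independent on $[0,1]^2$. On $t>1$, use an independent copy of $(\pi',w')$ shifted by one time unit. For $u\le1$, all three bounds follow from $|\bar\pi|_u\le\pi([0,1]\times[0,u])+u$ and $E|w|_u^3=Cu^{3/2}$. For $u>1$, the first bound follows by the triangle inequality. The second then follows from $E|w|_u^2=Cu$, and the third from the second. □

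**The construction.** Since $1+d\le1/q$, the set $\mathcal X$ is partitioned into the intervals
$$Q_{r,i}=\{x:\ 2^{-r-1}<q(x)\le2^{-r},\ \ 2^i\le1+d(x)<2^{i+1}\},\qquad0\le i\le r,$$
some of which may be empty. Let $\mu_{r,i}$ be the $\tilde H$-measure of $Q_{r,i}$, and let $\Delta_{r,i}=\int_{Q_{r,i}}q^{-2}d\tilde H$. Then
$$\sum_r\Delta_{r,i}\le2^i,\qquad\mu_{r,i}\le4^{-r}\Delta_{r,i}\le2^{-r}.\tag{4.5}$$
A *cell* is any of the sets $Q_{r,i}\times\{1\}$ and $\mathcal X\times\{0\}$ that has positive probability under the law of $(Z,\delta)$. Denote the probability of a cell $Q$ by $\mu_Q$. By (4.5),
$$\sum_Q\mu_Q^{1/3}<\infty.\tag{4.6}$$

Attach independent copies $(\pi_Q,w_Q)$ of the pair in Lemma 1 to the cells. Transport each copy to $Q\times[0,\infty)$ by applying the conditional quantile function of $Z$ in $Q$ to the first coordinate and dividing time by $\mu_Q$.

Superposition gives a Poisson measure $\Pi$ and a white noise $W$. The intensity of each is the product of the law of $(Z,\delta)$ and Lebesgue measure. List the points of $\Pi$ as $(Z_n,\delta_n,T_n)$ with $T_1<T_2<\cdots$. The pairs $(Z_n,\delta_n)$ are our observations. The $T_n$ are the arrival times of a unit-rate Poisson process, so $|T_n-n|\le n^{2/3}$ eventually.

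Write $\bar\Pi_t(\phi)$ and $W_t(\phi)$ for the integrals of $\phi(z,\delta)$, up to time $t$, against the centered Poisson measure and the noise. Put
$$e_Q(t)=|\bar\pi_Q-w_Q|_{t\mu_Q},\qquad f_Q(t)=|\bar\pi_Q|_{t\mu_Q}.$$
For $Q=Q_{r,i}\times\{1\}$ we write $e_{r,i}$ and $f_{r,i}$, and set these to zero if $\mu_{r,i}=0$.

Suppose that $\phi$ vanishes off $Q$, that $0\le\phi\le A$, and that the sets $\{\phi>y\}$ are intervals in $z$. The representation $\phi=\int_0^AI\{\phi>y\}\,dy$ defines $W_t(\phi)$ pathwise and gives
$$|\bar\Pi_{t'}(\phi)-W_{t'}(\phi)|\le Ae_Q(t),\qquad|\bar\Pi_{t'}(\phi)|\le Af_Q(t),\qquad t'\le t.\tag{4.7}$$

This applies in each cell to each of the two terms of (3.1). Summing over cells defines a version of $W_t(\varphi_x)$. It is continuous in $(x,t)$ because $\tilde H$ is continuous and, by (4.6), the series converges locally uniformly almost surely. Its covariance $d(x\wedge y)(t\wedge t')$ is that of $[1+d(x)]K(D(x),t)$. After enlarging the space [Kallenberg (2002), Corollary 6.11], we therefore have a Kiefer process $K$ with
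$$W_t(\varphi_x)=[1+d(x)]K(D(x),t),\qquad x\in\mathcal X,\ t\ge0.\tag{4.8}$$

The next lemma is what removes the logarithms. It takes the place of a union bound over sample sizes.

**LEMMA 2.** *Let $V_{r,i,v}\ge0$, for $0\le i\le r$ and $v\in\mathbb Z$, be random variables with $EV_{r,i,v}^p\le C\Delta_{r,i}2^{-|v|/2}$ for some $p>1$. Then*
$$\sum_{r,i}2^{-i}V_{r,i,m-r}\to0\quad\text{almost surely as }m\to\infty.$$

PROOF. Set $V_{r,i,v}=0$ for $r<i$, and let $S_{i,v}=(\sum_rV_{r,i,v}^p)^{1/p}$. By (4.5), $ES_{i,v}\le C2^{i/p}2^{-|v|/(2p)}$. Hence $\sum_{i,v}2^{-i}S_{i,v}<\infty$ almost surely.

The sum in the lemma equals $\sum_{i,v}2^{-i}V_{m-v,i,v}$. Each term tends to zero because $S_{i,v}<\infty$, and each is at most $2^{-i}S_{i,v}$. Apply dominated convergence. □

In the next two proofs, $m$ is defined by $4^{m-2}<n\le4^{m-1}$, so that $T_n\le4^m$ eventually. We write $v=m-r$, $v^+=\max(v,0)$ and $v^-=\max(-v,0)$. If $Q_{r,i}$ meets $(-\infty,x]$, then monotonicity of $d$ and $q$ gives
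$$1+d(x)\ge2^i,\qquad J_n(x)\ge2^{v^-}.\tag{4.9}$$

PROOF OF PROPOSITION 1. Since $\varphi_x$ is centered, $\lambda_n^*(x)=\bar\Pi_{T_n}(\varphi_x)/\sqrt n$. The first term of (3.1) is at most $2^{r+1}$ on $Q_{r,i}$, and $d(z\wedge x)\le d(x)$ everywhere. By (4.7) and (4.9), for all large $n$ and all $x\in\mathcal X$,
$$\frac{|\lambda_n^*(x)-W_{T_n}(\varphi_x)/\sqrt n|}{[1+d(x)]J_n(x)}\le8\sum_{r,i}2^{-i}\,2^{-v^+}e_{r,i}(4^m)+4\cdot2^{-m}\sum_Qe_Q(4^m).$$
By Lemma 1 and (4.5), the variables $V_{r,i,v}=2^{-v^+}e_{r,i}(4^{r+v})$ satisfy
$$EV_{r,i,v}^3\le C8^{-v^+}4^v\Delta_{r,i}\le C\Delta_{r,i}2^{-|v|}.$$
So the first sum tends to zero by Lemma 2. By Lemma 1 and (4.6), the last term has expectation at most $C2^{-m/3}$, so it too tends to zero almost surely.

It remains to replace $T_n$ by $n$ in (4.8). The supremum of $|K(s,t)-K(s,n)|/\sqrt n$ over $0\le s\le1$ and $|t-n|\le n^{2/3}$ has twelfth moment $O(n^{-2})$. Hence it tends to zero almost surely. □

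PROOF OF PROPOSITION 2. Put
$$\kappa_m^*=1+2^{-m}\sup_{t\le4^m}\sup_{x\in\mathcal X}|K(D(x),t)|.$$
Then $\kappa_n\le4\kappa_m^*$, and $\sup_mE(\kappa_m^*)^6<\infty$ by scaling. By (4.8), $\kappa_m^*$ is a function of the noises $w_Q$ alone.

With $\phi_x(z,\delta)=\delta I\{z\le x\}/q^2(z)$ we have
$$d_n^\diamond(x)-d(x)=n^{-1}\bar\Pi_{T_n}(\phi_x)+(T_n/n-1)\,d(x).$$
The last term is negligible, because $\kappa_n=O(\sqrt{L_n})$ by the log log law for $K$. By (4.7) and (4.9), the first term contributes at most $C\sum_{r,i}2^{-i}V_{r,i,m-r}$, where now
$$V_{r,i,v}=4^{-v}2^{-v^-}\kappa_{r+v}^*\,f_{r,i}(4^{r+v}).$$

Let $u=4^{r+v}\mu_{r,i}$. We claim that
$$E\big[\kappa_{r+v}^*f_{r,i}(4^{r+v})\big]^{3/2}\le Cu.$$
If $u\le1$, the two factors are independent by Lemma 1, and its third bound applies. If $u>1$, Hölder's inequality and the second bound of Lemma 1 give $Cu^{3/4}\le Cu$.

Since $u\le4^v\Delta_{r,i}$, it follows that $EV_{r,i,v}^{3/2}$ is at most $C\Delta_{r,i}2^{-v}$ for $v\ge0$, and at most $C\Delta_{r,i}2^{-|v|/2}$ for $v<0$. Lemma 2 completes the proof. □

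PROOF OF PROPOSITION 3. Fix $i$ and put $a=\varepsilon2^i$. Call $(n,x)$ admissible if $x>y_i$ and (3.2) holds; this is a deterministic property. If admissible pairs exist, choose one, $(n_0,x_0)$, with $n_0$ minimal.

Let $(n,x)$ be admissible. Since $n\ge n_0$ and $b_n\ge b_{n_0}$, the interval $(y_i,x\wedge x_0]$ has $\Lambda$-measure at least $ab_{n_0}/\sqrt n$. On this interval $q\ge1/(7\sqrt{n_0}\,b_{n_0})$. Therefore
$$\tilde H(y_i,x]\ge\frac a{7\sqrt{nn_0}}.$$
If $4^ln_0\le n<4^{l+1}n_0$, then $(y_i,x]$ contains the shortest interval $(y_i,z_l]$ of $\tilde H$-measure $a/(14\cdot2^ln_0)$. Thus $N_n(y_i,x]\ge N_{4^ln_0}(y_i,z_l]$.

The last variable is binomial with mean $2^la/14$. By Chernoff's bound, it is at most $a/28$ with probability at most $\exp(-2^la/112)$. Since $\sum_{i\ge1}\sum_{l\ge0}\exp(-\varepsilon2^{i+l}/112)<\infty$, the Borel–Cantelli lemma finishes the proof. □

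PROOF OF THEOREM 1. Multiplying $b_n$ by a constant, we may assume $b_n\ge1$. Throughout, $n$ is large and $x\le Z_{n-k_n,n}$. By (4.1) and (4.2), uniformly in such $x$,
$$q(x)\ge\frac1{7\sqrt n\,b_n},\qquad J_n(x)\le7b_n,\qquad\frac{R_n(x)}{nq(x)}=1+O\Big(\sqrt{\frac{L_n}{k_n}}\Big)\to1.\tag{4.10}$$

*Step 1: Linearization.* Let $u_n=Z_{n-\lceil n^{3/4}\rceil,n}$. By (4.4), $\lambda_n-\lambda_n^*\to0$ uniformly on $(-\infty,u_n]$.

If $x>u_n$, then on $(u_n,x]$ we have $R_n\le\lceil n^{3/4}\rceil$, and hence $q\le2n^{-1/4}$. By (4.2), the increment of $\lambda_n-\lambda_n^*$ over $(u_n,x]$ is at most, in absolute value,
$$\sqrt n\int_{u_n}^x\Big|\frac1{R_n}-\frac1{nq}\Big|(dN_n+R_n\,d\Lambda)\le C\sqrt{L_n}\int_{u_n}^x\sqrt q\;\frac{n^{-1}dN_n+2\,d\tilde H}{q^2}.$$
This is at most $C\sqrt{L_n}\,n^{-1/8}[d_n^\diamond(x)+d(x)]$.

Combining this with Propositions 1 and 2, we obtain random $\varepsilon_n\to0$ such that, on $(-\infty,Z_{n-k_n,n}]$,
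$$|\lambda_n-(1+d)K_n(D)|\le\varepsilon_nJ_n\,(1+d+d_n^\diamond),\tag{4.11}$$
$$\kappa_n|d_n^\diamond-d|\le\varepsilon_nJ_n\,(1+d).\tag{4.12}$$
We first prove (1.3) for $\eta_n^\diamond=\lambda_n/(1+d_n^\diamond)$.

*Step 2: Points with $1+d(x)\le4[1+d_n^\diamond(x)]$.* Add (4.11) and (4.12) and divide by $1+d_n^\diamond(x)$. This gives
$$|\eta_n^\diamond(x)-K_n(D(x))|\le9\varepsilon_nJ_n(x)\le63\varepsilon_nb_n.$$

*Step 3: Points with $1+d(x)>4[1+d_n^\diamond(x)]$.* Fix a rational $\varepsilon>0$. Choose $i\ge1$ with
$$2^{i-2}<1+d_n^\diamond(x)\le2^{i-1}.$$
Then $2^i<1+d(x)$, so $y=y_i$ is defined and $y<x$. Moreover $d(y)-d_n^\diamond(y)\ge2^{i-1}$. Applying (4.12) at $y$ gives
$$1\le\kappa_n\le2\varepsilon_nJ_n(y)\le14\varepsilon_nb_n.\tag{4.13}$$
Once $\varepsilon_n<1/2$, this forces $J_n(y)>1$, and therefore
$$\sqrt n\,q(y)\le2\varepsilon_n.\tag{4.14}$$
The finitely many numbers $q(y_{i'})$, $i'<i_0$, are positive. Hence (4.14) implies $i\ge i_0$ for all large $n$, whatever $x$ may be.

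From (4.11) at $y$ and (4.13),
$$|\lambda_n(y)|\le2^i[\kappa_n+2\varepsilon_nJ_n(y)]\le28\varepsilon_n2^ib_n.$$
On $(y,x]$ we have $q\le q(y)$ and $R_n\ge nq/2$. So (4.14) yields
$$N_n(y,x]\le nq^2(y)\,d_n^\diamond(x)\le2\varepsilon_n^22^i,\qquad \sqrt n\,\Lambda_n(y,x]\le2\sqrt n\,q(y)\,d_n^\diamond(x)\le2\varepsilon_n2^i.$$
As soon as $2\varepsilon_n^2\le\varepsilon/28$, the conclusion of Proposition 3 fails for $(n,x)$. The first inequality of (3.2) holds by (4.10), so the second must fail:
$$\sqrt n\,\Lambda(y,x]<\varepsilon2^ib_n.$$
Altogether $|\lambda_n(x)|\le(30\varepsilon_n+\varepsilon)2^ib_n$. Dividing by $1+d_n^\diamond(x)>2^{i-2}$ and using (4.13) again, we get
$$|\eta_n^\diamond(x)-K_n(D(x))|\le(134\varepsilon_n+4\varepsilon)b_n.$$
Since $\varepsilon$ is arbitrary, Steps 2 and 3 prove
$$\|\eta_n^\diamond-K_n(D)\|_n=o(b_n).\tag{4.15}$$

*Step 4: The six processes.* Put $\theta_n=n^{-1/9}$ if $k_n\ge n^{1/4}$, and $\theta_n=1$ otherwise. In the second case $b_n>n^{1/4}$. Thus $\theta_n\sqrt{L_n}=o(b_n)$, and (4.15) gives $\theta_n\|\eta_n^\diamond\|_n=o(b_n)$.

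Let $\zeta_n=\log[(1-F)/(1-\hat F_n)]$, so that
$$\frac{\hat F_n-F}{1-F}=1-e^{-\zeta_n},\qquad\frac{\hat F_n-F}{1-\hat F_n}=e^{\zeta_n}-1.\tag{4.16}$$
Almost surely, no uncensored observation is tied with another observation. Since $0\le-\log(1-t)-t\le t^2$ for $0\le t\le1/2$,
$$0\le\zeta_n-(\Lambda_n-\Lambda)\le d_n/n\le1/k_n.$$
Using (4.3) for $\lceil n^{1/4}\rceil$ and $\lceil\log n\rceil$, we obtain $\|\zeta_n\|_n=O(\theta_n)$. By (4.10), also $(1+d_n^\diamond)/(1+\tilde d_n)=1+O(\theta_n)$.

Each process in (1.1) therefore satisfies, uniformly on $(-\infty,Z_{n-k_n,n}]$,
$$\eta_n=[\eta_n^\diamond+O(n^{-1/2})][1+O(\theta_n)]=\eta_n^\diamond+o(b_n).$$
With (4.15), this proves (1.3). □

PROOF OF THEOREM 2. The idea of using widely separated levels of censoring to create stretches without failures comes from Chen and Ying (1996). Here the number at risk on each stretch is matched to $k_n$ and $c_n$. The stretch is also made so short that it contains a failure only with summable probability.

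Start with $a_0=0$, $g_0=1$, $n_0=1$ and $G=0$ on $(-\infty,0]$. At stage $l\ge1$ we shall choose $n=n_l>n_{l-1}$ and a number $\rho_l$ with
$$6l^2k_n\le\rho_l\le ng_{l-1}/2.\tag{4.17}$$
Given these, set
$$g_l=\rho_l/n,\qquad h_l=1/(l^2\rho_l),\qquad a_l=a_{l-1}+h_l.$$
On $[a_{l-1},a_l]$, let $1-G$ decrease continuously from $g_{l-1}$ to $g_l$, falling fast enough at the start that
$$\int_{a_{l-1}}^{a_l}[1-G(x)]\,dx\le2g_lh_l.\tag{4.18}$$
Since $h_l\le1/(6l^4)$ and $g_l\le2^{-l}$, this defines a continuous distribution function $G$ with endpoint $\tau=\lim a_l<1$. On $[0,\tau)$ we have $\Lambda(x)=x$ and $(1-G)/3\le q\le1-G$.

For $n=n_l$, consider the three events
$$N_n(a_{l-1},a_l]=0,\qquad R_n(a_l)>ng_l/6,\qquad R_n(a_{l-1})>ng_{l-1}/6.\tag{4.19}$$
By (4.18), the first fails with probability at most $2ng_lh_l=2/l^2$. Both binomial variables $R_n(a_l)$ and $R_n(a_{l-1})$ have mean at least $\rho_l/3\ge2l^2$. By Chebyshev's inequality, each of the other two events also fails with probability at most $2/l^2$. So (4.19) holds almost surely for all large $l$.

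When it holds, $R_n(a_l)>k_n$, that is, $a_l\le Z_{n-k_n,n}$. The functions $\Lambda_n$, $\hat F_n$ and $\tilde d_n$ are constant on $[a_{l-1},a_l]$, so $\eta_n$ is nonincreasing there. A telescoping sum gives $1+\tilde d_n\le n/(R_n-1)\le2n/R_n$ wherever $R_n\ge2$. Applying this at $a_{l-1}$, we get
$$1+\tilde d_n\le12/g_{l-1}\quad\text{on }[a_{l-1},a_l].\tag{4.20}$$

*Case (a).* Put $A_l=l^3/g_{l-1}$. Choose $n=n_l>\max(n_{l-1},4,e^{A_l})$ with $c_nk_n/\sqrt n\le1/(6l^2A_l)$, and let
$$\rho_l=\sqrt n/(A_lc_n).$$
Then (4.17) holds.

Under (4.19), both $\Lambda_n-\Lambda$ and $\zeta_n$ decrease by exactly $h_l$ across $[a_{l-1},a_l]$. Each therefore has absolute value at least $h_l/2$ at one of the endpoints. By (4.16), (4.20) and $1-e^{-h_l/2}\ge h_l/4$,
$$\|\eta_n\|_n\ge\frac{\sqrt n\,h_lg_{l-1}}{48}=\frac{lc_n}{48}.$$
This proves (1.4) with $B_n$ replaced by $0$. Since $c_n\ge1$ and $P\{\sup|B_{n_l}|>\sqrt l\}\le2e^{-2l}$, relation (1.4) itself follows.

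Finally,
$$\int_0^\tau\frac{dF}{(1-G)^\alpha}\le\sum_lh_lg_l^{-\alpha}=\sum_ll^{-2}\,n_l^{(\alpha-1)/2}(A_lc_{n_l})^{1+\alpha}.$$
As $A_l\le\log n_l$, this is finite when $0\le\alpha<1$ and $c_n=n^{o(1)}$.

*Case (b).* Suppose $k_n\le A\sqrt n$ for all $n$, and take $\rho_l=6Al^2\sqrt{n_l}$. Then (4.17) holds if $n_l$ is large enough. By the Cauchy–Schwarz inequality and (4.18),
$$d(a_l)-d(a_{l-1})=\int_{a_{l-1}}^{a_l}\frac{dx}{q(x)}\ge\frac{h_l}{2g_l}=\frac1{72A^2l^6}.$$
Hence $D([a_{l-1},a_l])$ contains a nondegenerate interval $I_l$ that is known before $n_l$ is chosen.

For a Brownian bridge $B$, the variable
$$\omega_l(B)=\sup\{B(s')-B(s):s<s',\ s,s'\in I_l\}$$
is almost surely positive. Since $\liminf c_n=0$, we can choose $n_l$ so that, in addition, $P\{\omega_l(B)\le2lc_{n_l}\}\le l^{-2}$.

Almost surely, for all large $l$ and $n=n_l$, the monotonicity of $\eta_n$ on $[a_{l-1},a_l]$ now gives
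$$\|\eta_n-B_n(D)\|_n\ge\omega_l(B_n)/2>lc_n.\qquad\square$$

## 5. Further remarks.

REMARK 1. The two thresholds have a simple informal explanation. With $k$ subjects at risk, a hazard increment of order $1/k$ can pass without a failure. It moves $\lambda_n$ by about $\sqrt n/k$ and leaves the variance estimator unchanged. Comparing this displacement with $1$ and with $\sqrt{\log\log n}$ gives $k=\sqrt n$ and $k=\sqrt{n/\log\log n}$.

One might expect rare, longer gaps to cost a further factor $\log\log n$ in an almost sure statement. They do not, because a fixed model cannot offer such opportunities too often: each one increases $d$, and eventually the denominator of $\eta_n$. Proposition 3 exploits this by summing over the levels of $d$.

REMARK 2. If $d(\tau)<\infty$, then $d_n^\diamond$ is almost surely uniformly bounded by the strong law. Under the assumptions of Theorem 1, (4.11) then gives the unstudentized bound
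$$\|\lambda_n-(1+d)K_n(D)\|_n=o(b_n).$$
For constant $b_n$, this is a censored-data relative of the invariance principle of Major (1979). There, normal summands with truncated variances approximate partial sums to within $o(\sqrt n)$ under a second moment condition.

REMARK 3. Theorem 1 gives only the error $o(1)$ when $k_n/\sqrt n\to\infty$, and we do not determine the best almost sure rate in that range. It also does not cover $k_n<\log n$. Neither limitation affects Corollaries 1 and 2, which apply to all sequences $k_n=o(n)$.
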